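# Fewer Rounds Cost the Whole Data Set: How Often Workers Must Communicate to Train a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neural network is trained on $N$ workers, periodic model averaging can divide the work per worker by $N$. Its guarantees for non-convex losses use polynomially many communication rounds. The standard lower bounds on rounds restrict workers to a gradient oracle, although real workers hold their examples and can compute anything from them. This paper proves round lower bounds with no restriction on the algorithm.

To every sparse directed acyclic graph we attach a smooth network with Gaussian inputs and $d$ weights per unit. Suppose that no worker has enough data to learn it alone. Then training in $R$ rounds costs $d^2$ bits for each edge that must be deleted to bring the depth of the graph down to $R$. This is tight up to logarithmic factors and the cost of one model per worker. A level-wise form of parallel restarted SGD attains linear speed-up with as many rounds as the depth. On some of these networks, one round fewer raises the communication from $O(d\log d)$ to $\Omega(d^2)$ bits. On others, halving the rounds requires as many bits as the entire training set, up to logarithmic factors.

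## Introduction

Training a neural network on $N$ workers is usually written as the stochastic non-convex problem
$$\min_{W}\ f(W)=\frac1N\sum_{i=1}^N f_i(W),\qquad f_i(W)=\mathbb E_{\zeta\sim\mathcal D_i}[F(W;\zeta)].\tag{1}$$
We study the case most favorable to saving communication, in which all $\mathcal D_i$ are equal. Each worker holds $T$ independent examples. A method has linear speed-up if the $T$ it needs falls in proportion to $1/N$.

**Parallel mini-batch SGD** communicates after every update (Dekel et al. 2012), while **one-shot averaging** communicates once (Zinkevich et al. 2010). Between them lies periodic model averaging, also called local SGD (Stich 2019) or **parallel restarted SGD (PR-SGD)**. Yu, Yang, and Zhu (2019) proved that PR-SGD keeps its linear speed-up on smooth non-convex problems with $O((NT)^{3/4})$ rounds. SGD with large batches needs $O((NT)^{1/2})$ rounds. Could a cleverer method train the same networks in a constant or logarithmic number of rounds?

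One line of work addresses this through **restricted algorithms**. There are sharp results for local SGD itself on convex problems (Glasgow, Yuan, and Ma 2022; Patel et al. 2026), and lower bounds for algorithms that query a gradient oracle (Woodworth et al. 2021; Patel et al. 2022). These do not constrain a worker that reads its examples. Arjevani and Shamir (2015) proved multi-round bounds under a structural assumption on the algorithm, and an assumption-free bound for one round. Their instances are not random partitions of a data set, and they posed assumption-free multi-round bounds as an open problem.

A second line proves **information-theoretic bounds** on the bits or memory needed to learn from independent samples (Shamir 2014; Braverman et al. 2016; Dagan and Shamir 2018; Dudeja and Hsu 2024; Garg et al. 2026). These do not isolate the role of rounds. Acharya et al. (2022) separate interactive from non-interactive estimation. Round hierarchies are known for pointer chasing (Nisan and Wigderson 1993), including versions with randomly split inputs (Chakrabarti, Cormode, and McGregor 2008) and with local privacy (Joseph, Mao, and Roth 2020). We know of no such hierarchy for training a neural network.

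This paper determines the trade-off between rounds and bits for a family of networks, one for each sparse directed acyclic graph $G$. Let $e_R(G)$ be the least number of edges whose deletion leaves no directed path on more than $R$ vertices. When the degrees are polylogarithmic and no worker can learn alone, the optimal communication $B$ of an $R$-round protocol satisfies
$$\widetilde\Omega\big(d^2e_R(G)\big)\ \le\ B\ \le\ \widetilde O\big(d^2e_R(G)+N\cdot\text{model size}\big).$$
The lower bound allows arbitrary messages, unlimited local computation and any student architecture. The second term of the upper bound is the cost of model averaging, which suffices once $R$ reaches the depth of $G$. In particular, the answer to the question above is negative. There are networks that model averaging trains with linear speed-up, up to logarithmic factors, and on which every method with model-sized messages needs $\widetilde\Omega(\sqrt T)$ rounds.

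Several earlier ideas enter the construction. Features that must be learned in order come from the staircase functions of Abbe et al. (2021). Periodic neurons are known to be hard to learn (Shamir 2018; Song, Zadik, and Bruna 2021). We use them as randomness extractors, in the spirit of Raz (2016) and Garg, Raz, and Tal (2018). Splitting a transcript's information among independent inputs follows Bar-Yossef et al. (2004). Reading a schedule on a graph from an execution is familiar from memory-hard functions (Alwen and Serbinenko 2015). The main new step is Lemma 4, which charges $\Omega(d^2)$ bits to each edge that a protocol skips. Its constant does not deteriorate with the number of rounds or with the communication spent elsewhere in the network.

## Staircase Networks and Their Round Complexity

Let $G$ be a directed acyclic graph on $D$ *units*, with in-degrees and out-degrees at most $\Delta\ge1$. Write $\mathrm{pa}(u)$ and $\mathrm{ch}(u)$ for the parents and children of $u$. The *level* of $u$ is the number of units on a longest path ending at $u$. The *depth* $H$ is the largest level.

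Throughout, $d$ is large and $D,N,m\le d^A$ for a fixed $A\ge1$. Positive constants $c,C$ depend only on $A$. Logarithms are natural, and a tilde hides powers of $\log d$.

**Assumption 1.**

1. **Network:** The weights $V=(v_1,\dots,v_D)$ are independent with law $\mu=\mathcal N(0,I_d/d)$. For a frequency $\omega$ with $\log(3\Delta)\le\omega^2\le cd/(\Delta\log d)$, unit $u$ computes
$$h_u(V;x)=\cos\Big(\omega\sum_{p\in\mathrm{pa}(u)}\langle v_p,x_p\rangle\Big)\tanh\langle v_u,x_u\rangle .$$
2. **Examples:** An example of unit $u$ consists of independent inputs $x_q\sim\mathcal N(0,I_d)$ for $q\in\{u\}\cup\mathrm{pa}(u)$, and a label $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=\frac12h_u(V;x)$.
3. **Local data:** The data $Z_i$ of worker $i$ consist of $m$ examples of each unit, so $T=Dm$. All examples are independent given $V$.

One may instead let each example choose its unit uniformly at random. If $T/D\ge C\log d$, all counts are then within a factor two of $T/D$ with high probability, and only constants change. With the square loss $F=\frac12(y-\frac12h_u(W;x))^2$, this is an instance of (1) that is smooth and has stochastic gradients of bounded second moment.

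In an **$R$-round protocol**, each worker broadcasts one message per round. The message is any function of its own data, random bits and the messages of earlier rounds. The protocol uses $B$ bits if the whole transcript can be encoded in $B$ bits. It outputs a predictor $\widehat h_u$ with values in $[-1,1]$ for each unit. The predictors may depend on the transcript and on the data of worker 1.

Unit $u$ is **learned** if $\mathbb E[y\widehat h_u(x)]\ge1/20$ on a fresh example. A protocol **succeeds** if it learns all units with probability at least $1/2$.

We call the cosine factor the *gate*. Once the parents' weights are known, the gate can be evaluated and $v_u$ is easy to learn. This suggests running PR-SGD one level at a time.

> **Algorithm 1: Level-wise PR-SGD**
>
> **Input:** graph $G$, learning rate $\gamma$.
>
> **For** epoch $s=1$ to $H$, and for every unit $u$ of level $s$:
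>
> 1. Each worker starts from $w_u=0$ and makes one SGD pass over its examples of $u$, using the square loss. Only $w_u$ is updated. The parents' weights stay at $\overline w_p$.
> 2. The workers average their copies of $w_u$. The average, rescaled to unit length, is $\overline w_u$.
>
> **Output:** $\widehat h_u=h_u(\overline W;\cdot)$ for all $u$.

**Theorem 1.** *Under Assumption 1, suppose $Nm\ge C_1\Delta\omega^2d$ for a large constant $C_1$, and $0<\gamma\le c/(\omega\sqrt\Delta\,(m+d))$. Then Algorithm 1 learns all units with probability $1-o(1)$, using $H$ rounds and $O(NDd\log d)$ bits.*

*Proof.* See Supplement. ∎

The rest of this section shows that fewer rounds are expensive. Put $\rho=\exp(-\omega^2/e^7)$.

**Assumption 2.** For a sufficiently small constant $c_0$,
$$m\le c_0d/\Delta,\qquad N\le c_0d/\log d,\qquad Nm\le c_0d/(\Delta\rho).$$

The first condition says that no worker can learn alone. The last is compatible with Theorem 1 as soon as $\omega^2\ge C\log(3\Delta)$.

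We write $P(a)$ for $\int a\,dP$. The first lemma says that a gate remains unpredictable under any distribution of weights that is not too concentrated.

**Lemma 1.** *Let $\nu$ be a probability measure with $d\nu/d\mu\le e^d$, and let $x\sim\mathcal N(0,I_d)$. Then*
$$\Pr\Big[\,\Big|\int e^{\mathrm i\omega\langle v,x\rangle}\,\nu(dv)\Big|>\rho\Big]\le e^{-d}.$$

*Proof.* The Lebesgue density $\varphi$ of $\nu$ is at most $e^d(d/2\pi)^{d/2}$. Let $\widehat\varphi(\xi)=\int\varphi(v)e^{-2\pi\mathrm i\langle v,\xi\rangle}dv$, and put $q=e^7d/\omega^2\ge2$ and $q'=q/(q-1)$. The sharp Hausdorff–Young inequality (Beckner 1975) states that
$$\|\widehat\varphi\|_q\le\big(q'^{\,1/q'}q^{-1/q}\big)^{d/2}\|\varphi\|_{q'}.$$
We have $q'^{\,q/q'}\le e$. Also $\|\varphi\|_{q'}^q\le\|\varphi\|_\infty$, because $\varphi$ integrates to one. Hence $\int|\widehat\varphi|^q\le(e/q)^{d/2}\|\varphi\|_\infty$.

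The density of $\xi=\omega x/2\pi$ is at most $(2\pi/\omega^2)^{d/2}$, so
$$\mathbb E|\widehat\varphi(\xi)|^q\le e^d\Big(\frac{ed}{q\omega^2}\Big)^{d/2}=e^{-2d}.$$
Since $\rho^q=e^{-d}$, Markov's inequality gives the claim. ∎

Next consider at most $M\le d/10$ independent examples with standard Gaussian inputs. Let $Q$ be their law when all labels are fair coins. For $v\in\mathbb R^d$, let $P_v$ have density $\prod_t(1+y_t\eta_t(x_t,v))$ with respect to $Q$, where $|\eta_t|\le\frac12$. Call example $t$ *gated by $v$* if
$$\eta_t(x_t,v)=\mathrm{Re}\big(\xi_t(x_t)\,e^{\mathrm i\omega\langle v,x_t'\rangle}\big),$$
where $x'_t\in\mathbb R^d$ is one of its input blocks, $|\xi_t|\le\frac12$, and $\xi_t$ does not depend on $v$. In our network, the examples of a unit are gated by the weight of each of its parents.

Roughly, the next lemma says that a $b$-bit message carries only about $b/d$ bits of evidence about gated labels.

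**Lemma 2.** *Let $\mathcal T$ be a set of gated examples, and let $P'_v$ be obtained from $P_v$ by making their labels fair. Let $a$ be a $[0,1]$-valued function of the examples with $Q(a)>0$. For all $v$ outside a set of $\mu$-measure at most $e^{-d/4}$,*
$$P_v(a)\le3e^{M\rho}\,Q(a)^{-1/d}\,P'_v(a).$$

*Proof.* Put $\kappa=2^{M/d}e^{M\rho}$. For a $[0,1]$-valued function $b$ of the examples in $\mathcal T$ alone, define
$$S_b=\{v:\ P_v(b)>\kappa\,Q(b)^{1-1/d}\}.$$
We first show that
$$\mu(S_b)<e^{-d/2}.\tag{2}$$

Suppose not. Let $L$ be the density with respect to $Q$ of the examples in $\mathcal T$ when $v\sim\mu(\cdot\mid S_b)$. Revealing these examples one at a time gives
$$L=\prod_{t\in\mathcal T}(1+y_t\beta_t),\qquad\beta_t=\int\eta_t(x_t,v)\,\nu_t(dv),$$
where $\nu_t$ is the posterior of $v$ given the earlier examples. Every likelihood factor lies in $[\frac12,\frac32]$, so $d\nu_t/d\mu\le3^Me^{d/2}\le e^d$ for every past.

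Under $Q$, the input $x_t$ is independent of the past. Lemma 1 therefore gives $|\beta_t|\le\rho$ except with conditional probability $e^{-d}$. Thus
$$\mathbb E_Q[(1+y_t\beta_t)^d\mid\text{past}]\le(1+\rho)^d+e^{-d}(3/2)^d\le2e^{\rho d},$$
and $\|L\|_{L^d(Q)}\le\kappa$. By Hölder's inequality, the average of $P_v(b)$ over $S_b$ is $Q(Lb)\le\kappa Q(b)^{1-1/d}$. This contradicts the definition of $S_b$ and proves (2).

Now let $z$ denote the examples outside $\mathcal T$, and put $a_z=a(z,\cdot)$. Then
$$P_v(a)=\mathbb E_{z\sim P_v}P_v(a_z),\qquad P'_v(a)=\mathbb E_{z\sim P_v}Q(a_z)\ge2^{-M}Q(a).$$
By Jensen's inequality, the $z$ with $v\notin S_{a_z}$ contribute to $P_v(a)$ at most
$$\kappa P'_v(a)^{1-1/d}\le2e^{M\rho}Q(a)^{-1/d}P'_v(a).$$

The remaining $z$ contribute at most $(3/2)^M\psi(v)$, where $\psi(v)=\mathbb E_{z\sim Q}[Q(a_z)\mathbf 1\{v\in S_{a_z}\}]$. By (2), $\mu(\psi)\le e^{-d/2}Q(a)$. So $\psi(v)\le e^{-d/4}Q(a)$ outside a set of measure $e^{-d/4}$. For such $v$, this second contribution is at most $3^Me^{-d/4}P'_v(a)\le P'_v(a)$. Adding the two contributions proves the lemma. ∎

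We now fix a protocol and its random bits, and assume $R\le D$. Put $\delta=1/800$ and $M=2(\Delta+1)m$. Assumption 2 gives $M\le\delta d$.

Let $\Pi^r$ be the transcript of the first $r$ rounds. Let $A_i^r$ be the set of data sets on which worker $i$, hearing the messages in $\Pi^r$, would send its own messages in $\Pi^r$. This set is determined by $(\Pi^{r-1},Z_i)$. If $P_V$ denotes the law of one worker's data, the transcript has probability $\prod_iP_V(A_i^r)$ given $V$.

Let $P_V^u$ be obtained from $P_V$ by making the labels of $u$ and of its children fair. This law does not depend on $v_u$. Define
$$\Lambda_u^r=\sum_{i=1}^N\log\frac{P_V(A_i^r)}{P^u_V(A_i^r)},\qquad\tau_u=\min\{r\le R:\ \Lambda_u^r>\delta d\},$$
with $\tau_u=R+1$ if there is no such $r$. Since $\Lambda_u^0=0$, we have $\tau_u\ge1$. Think of $\tau_u$ as the round in which $v_u$ becomes exposed. We write $V_{-u}$ for all the other weights.

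**Lemma 3.** *Let $1\le r\le R+1$. Let $S\subset\mathbb R^d$ be determined by $(V_{-u},\Pi^{r-1},Z_i)$ for one worker $i$, with $\mu(S)\le e^{-4\delta d}$. Then*
$$\Pr[v_u\in S,\ \tau_u\ge r]\le e^{-\delta d}.$$

*Proof.* Compare with the experiment in which every worker draws its data from $P_V^u$. There, $v_u$ is independent of $(V_{-u},\Pi^{r-1},Z_i)$, so $v_u\in S$ has probability at most $e^{-4\delta d}$.

The likelihood ratio of $(V,\Pi^{r-1},Z_i)$ between the real experiment and this one is
$$\frac{dP_V}{dP_V^u}(Z_i)\prod_{j\ne i}\frac{P_V(A_j^{r-1})}{P^u_V(A_j^{r-1})}\le(3/2)^M\,2^M\,e^{\Lambda_u^{r-1}}.$$
On the event $\tau_u\ge r$, this is at most $e^{3\delta d}$. ∎

Call an edge $p\to u$ **skipped** if $\tau_u\le\min\{\tau_p,R\}$, that is, if the child is exposed no later than its parent. Let
$$\mathcal N_{pu}=\{p,u\}\cup\mathrm{ch}(p)\cup\mathrm{ch}(u)$$
be the units whose examples involve $v_p$ or $v_u$. Let $Y_i$ be worker $i$'s examples of these units; there are at most $M$ of them. With $Y=(Y_1,\dots,Y_N)$, define the mutual information $J_{pu}=I(Y;\Pi^R\mid V)$.

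**Lemma 4.** *Under Assumptions 1 and 2, every edge $p\to u$ satisfies*
$$\Pr[p\to u\text{ is skipped}]\le\frac{8J_{pu}}{\delta d^2}+2d^{-2A-1}.$$

*Proof.* Fix a round $r\le R$ and a worker $i$, and put $K=d^{3A+2}$.

*Step 1: truncation.* Holding the set $A_i^r$ fixed, let $a(z)$ be the $P_V$-probability that a data set lies in $A_i^r$, given that its examples of $\mathcal N_{pu}$ equal $z$. The law of the remaining examples involves neither $v_p$ nor $v_u$. So $a$ is determined by $A_i^r$ and the other weights. Moreover,
$$P_V(a)=P_V(A_i^r),\qquad P^u_V(a)=P^u_V(A_i^r).$$
Define
$$\iota_i^r=\log\frac{a(Y_i)}{P_V(a)},\qquad\tilde a(z)=\frac{a(z)}{a(Y_i)}\,\mathbf 1\{a(z)\le a(Y_i)\}\in[0,1].$$

Given $(V,\Pi^r)$, the examples $Y_i$ have density $a/P_V(a)$ with respect to $P_V$. Hence $a(Y_i)P_V(\tilde a)/P_V(a)$ is the conditional distribution function of $a(Y_i)$, evaluated at $a(Y_i)$. Except with probability $1/K$, it is at least $1/K$. In that case
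$$P_V(a)\le K\,a(Y_i)P_V(\tilde a),\qquad Q(\tilde a)\ge e^{-M}P_V(\tilde a)\ge e^{-M-\iota_i^r}/K.\tag{3}$$

*Step 2: removing the dependence on $v_u$.* Apply Lemma 2 to $\tilde a$ twice.

- First take $v=v_u$, hold $V_{-u}$ fixed, and make the labels of $\mathrm{ch}(u)$ fair.
- Then, starting from the resulting law, take $v=v_p$, hold $V_{-p}$ fixed, and make the labels of $u$ fair.

The final law is $P_V^u$. Unless $v_u$ or $v_p$ lies in the corresponding exceptional set,
$$P_V(\tilde a)\le9e^{2M\rho}\,Q(\tilde a)^{-2/d}\,P_V^u(\tilde a).\tag{4}$$
The first exceptional set is determined by $(V_{-u},\Pi^{r-1},Z_i)$, and the second by $(V_{-p},\Pi^{r-1},Z_i)$. Each has measure at most $e^{-d/4}\le e^{-4\delta d}$. By Lemma 3, the probability that $\min\{\tau_u,\tau_p\}\ge r$ and (4) fails is at most $2e^{-\delta d}$.

Since $a(Y_i)\tilde a\le a$, inequalities (3) and (4) give
$$\log\frac{P_V(A_i^r)}{P_V^u(A_i^r)}\le3\log K+2M\rho+\frac{2\iota_i^r}{d}.$$
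Assumption 2 gives $N(3\log K+2M\rho)\le\delta d/2$. Put $\iota^r=\sum_i\iota_i^r$ and take a union bound over $i$ and $r$. Except with probability $NR(1/K+2e^{-\delta d})$,
$$\Lambda_u^r\le\frac{\delta d}2+\frac{2\iota^r}d\qquad\text{for all }r\le\min\{\tau_u,\tau_p,R\}.\tag{5}$$

*Step 3: the price of skipping.* If the edge is skipped, (5) applies at $r=\tau_u$, where $\Lambda_u^r>\delta d$. This forces the event
$$E=\Big\{\max_{r\le R}\iota^r>\lambda\Big\},\qquad\lambda=\delta d^2/4.$$
By the product form of the transcript probabilities,
$$e^{\iota^r}=\frac{\Pr[\Pi^r\mid V,Y]}{\Pr[\Pi^r\mid V]}.$$
Consider the law with the same marginals under which $Y$ and $\Pi^R$ are independent given $V$. Under it, $e^{\iota^r}$ has mean one, so $E$ has probability at most $Re^{-\lambda}$. The relative entropy of the real law from this one is $J_{pu}$. The Donsker–Varadhan inequality, with test function $(\lambda/2)\mathbf 1_E$, gives
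$$\frac\lambda2\Pr[E]\le J_{pu}+Re^{-\lambda/2}.$$
Finally, $NR/K\le d^{-2A-1}$ and the other error terms are exponentially small. ∎

**Theorem 2.** *Under Assumptions 1 and 2, consider any $R$-round protocol that uses $B$ bits. There is a random set $\mathcal E$ of edges with*
$$\mathbb E|\mathcal E|\le C\Delta^2B/d^2+2/d$$
*such that, with probability $1-o(1)$, every path that avoids $\mathcal E$ and ends at a learned unit has at most $R$ units. In particular, every successful protocol satisfies*
$$B\ \ge\ c\,\frac{d^2}{\Delta^2}\,e_R(G).$$

*Proof.* The claim is trivial for $R\ge D$. Otherwise fix the random bits; all bounds below can then be averaged over them. Let $\mathcal E$ be the set of skipped edges.

Let $Z^{(w)}$ collect all workers' examples of unit $w$, and put
$$b_w=I\big(Z^{(w)};\Pi^R\mid V,Z^{(1)},\dots,Z^{(w-1)}\big).$$
The chain rule gives $\sum_wb_w\le B$. The blocks $Z^{(w)}$ are independent given $V$, so conditioning on fewer of the other blocks can only lower such a term. Hence $J_{pu}\le\sum_{w\in\mathcal N_{pu}}b_w$.

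A unit $w$ lies in $\mathcal N_{pu}$ only if the edge $p\to u$ has an endpoint in $\{w\}\cup\mathrm{pa}(w)$. There are at most $4\Delta^2$ such edges. Therefore $\sum_{p\to u}J_{pu}\le4\Delta^2B$, and Lemma 4 gives the bound on $\mathbb E|\mathcal E|$.

We next show that learned units are exposed. Fix $\widehat h_u$ and $V_{-u}$. The correlation $\frac12\mathbb E_x[\widehat h_u(x)h_u(V;x)]$ is an odd, $\frac12$-Lipschitz function of $v_u$. By Gaussian concentration, it reaches $1/20$ only on a set of $\mu$-measure at most $e^{-d/200}=e^{-4\delta d}$. This set is determined by $(V_{-u},\Pi^R,Z_1)$. Apply Lemma 3 with $r=R+1$. Except with probability $De^{-\delta d}$, every learned unit has $\tau_u\le R$.

If $\tau_u\le R$ and $p\to u$ is not skipped, then $\tau_p<\tau_u$. Walking backwards from a learned unit along a path that avoids $\mathcal E$, we thus meet strictly decreasing integers in $\{1,\dots,R\}$. So the path has at most $R$ units.

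When all units are learned, this gives $|\mathcal E|\ge e_R(G)$. A successful protocol therefore has $\mathbb E|\mathcal E|\ge(\frac12-o(1))e_R(G)$, which proves the last claim. ∎

Particular graphs give the following corollary. In it we take $\omega^2=C\log(3\Delta)$ and $m=\lceil C_1\Delta\omega^2d/N\rceil$, and let $C\Delta^2\omega^2\le N\le c_0d/\log d$. Theorems 1 and 2 then both apply.

**Corollary 1.**

1. *Let $G$ be a path on $D$ units. Algorithm 1 succeeds with $D$ rounds, $T=O(Dd/N)$ and $O(NDd\log d)$ bits. Every successful protocol with $1\le R<D$ rounds uses $\Omega(Dd^2/R)$ bits.*
2. *For every large $D$ there is a graph with $\Delta=O(\log D)$ on which Algorithm 1 succeeds with at most $D$ rounds and $T=\widetilde O(Dd/N)$, while every successful protocol with at most $D/2$ rounds uses $\Omega(Dd^2/\log^2D)$ bits. The whole training set consists of $\widetilde O(Dd^2)$ numbers.*
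3. *In part 2 take $D=\lceil d/N\rceil$. If each message has the size of the model, $\widetilde O(Dd)$ bits, then $\widetilde\Theta(\sqrt T)$ rounds are necessary and sufficient.*

*Proof.* For a path, $\Delta=1$ and $e_R(G)=\lceil D/R\rceil-1$. This gives part 1.

For part 2 we use the depth-robust graphs of Erdős, Graham, and Szemerédi (1975), as sharpened by Alwen, Blocki, and Pietrzak (2018). There is an acyclic graph on $D$ vertices, with maximum in-degree $k=O(\log D)$, in which deleting any $D/4$ vertices leaves a path on more than $D/2$ vertices.

At most $D/8$ vertices have out-degree above $8k$. Remove their outgoing edges to obtain $G$. Given any $D/8$ edges of $G$, there is a path on more than $D/2$ vertices that avoids those vertices and one endpoint of each given edge. Hence $e_R(G)\ge D/8$ for $R\le D/2$.

In part 3, $T=\widetilde\Theta(D^2)$ and $B=\widetilde O(RNDd)$. By part 2, either $R>D/2$ or $R=\widetilde\Omega(d/N)$. Algorithm 1 uses at most $D$ rounds. ∎

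**Remark 1.** The networks are constructed for the lower bound, and we do not claim that every practical task behaves like them. They are shallow as circuits; the depth of $G$ measures the order in which features can be learned. Algorithm 1 differs from the PR-SGD of Yu, Yang, and Zhu (2019) by training one level per epoch and rescaling the average. Its learning rate is small, so one large-batch step per epoch would also work.

Theorems 1 and 2 and Corollary 1 lead to the following observations.

- **Linear speed-up:** Theorem 2 with $N=1$ and $R=0$ shows that a single worker needs $T\ge c_0Dd/\Delta$. Algorithm 1 needs $T=O(\Delta\omega^2Dd/N)$. The speed-up is $\Omega(N)$ for bounded degrees and $\widetilde\Omega(N)$ for logarithmic degrees.
- **Every round counts:** Take a path with $D$ and $N$ fixed. The activation functions then do not depend on $d$. With $D$ rounds, $O(d\log d)$ bits suffice. With $D-1$ rounds, every algorithm needs $\Omega(d^2)$ bits.
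- **No substitute for periodic averaging:** On the networks of part 2, a method that uses half as many rounds as Algorithm 1 communicates as much as centralizing all the data, up to logarithmic factors. Momentum, drift correction, second-order steps, compression and distillation are all covered by the bound.

## Extensions

### Trading Bits for Rounds

Theorem 2 charges about $d^2$ bits for each deleted edge. Workers can remove a dependency at that price. In the first round they broadcast raw examples of the edge's head, and then recover its weight by exhaustive search.

**Theorem 3.** *Under Assumption 1, suppose $Nm\ge C_1\Delta\omega^2d$. For every $R\ge1$ there is a successful $R$-round protocol with*
$$B\le C\big(\Delta^2\omega^2d^2\,e_R(G)+NDd\big)\log d .$$

*Proof.* See Supplement. ∎

Thus, when $\Delta$ and $\omega$ are polylogarithmic, Theorem 2 is tight for every graph and every number of rounds, up to logarithmic factors and one model per worker.

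### Heterogeneous Networks

Workers of different speeds process different numbers of examples. Let worker $i$ hold $m_i\ge1$ examples of each unit, and put $n=\sum_im_i$ and $m_{\max}=\max_im_i\le d^A$. The results depend only on these two numbers, and the separate restriction on $N$ disappears.

**Theorem 4.** *Theorems 1 and 3 hold with $n$ in place of $Nm$ and $m_{\max}$ in place of $m$, still with unweighted averaging. Theorem 2 holds whenever*
$$m_{\max}\le\frac{cd}\Delta,\qquad n\le\frac{cd}{\Delta}\min\Big\{\frac1\rho,\ \frac d{\log d}\Big\}.$$

*Proof.* See Supplement. ∎

With $\omega^2=e^7\log d$ and polylogarithmic degrees, the lower bound therefore persists when the workers together hold $\widetilde\Omega(d)$ times more data than they need.

## Conclusion

This paper determines, up to logarithmic factors and one model per worker, the communication needed to train staircase networks in any given number of rounds. Level-wise model averaging uses one round per level of the feature hierarchy. An arbitrary algorithm saves rounds only by paying for the raw data of the dependencies it skips. Polynomially many rounds can therefore be required by the learning problem itself, even with identically distributed Gaussian data and unlimited local computation. It remains open whether the same holds with monotone gates, and whether PR-SGD matches the bound when all levels are trained simultaneously.

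## Supplement

### Proof of Theorem 1

We allow unequal counts $m_i$, with total $n$. Put $\varepsilon=1/(100\,\omega\sqrt\Delta)$. Since $\Delta\omega^2\le cd/\log d$, with probability $1-o(1)$ every $\|v_u\|$ is within $\varepsilon/2$ of $1$. Fix such a $V$. We show by induction on the level that $\|\overline w_u-v_u\|\le\varepsilon$.

Let $g$ be the true gate of $u$, and let $\hat g$ be the gate computed from any weights $(w_p)$. The Gaussian characteristic function gives
$$\mathbb E[g\hat g]=\tfrac12e^{-\frac{\omega^2}2\sum_p\|v_p-w_p\|^2}+\tfrac12e^{-\frac{\omega^2}2\sum_p\|v_p+w_p\|^2}>0.\tag{6}$$
For $w_p=\overline w_p$, the induction hypothesis gives $\mathbb E[g\hat g]\ge1/10$. Given $V$, the examples of $u$ are independent of the earlier epochs.

The stochastic gradient at $w$ is $b\,x_u$, where
$$b=-\tfrac12\hat g\,\big(y-\tfrac12\hat g\tanh\langle w,x_u\rangle\big)\tanh'\langle w,x_u\rangle .$$
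Here $|b|\le1$, and $b$ is $C$-Lipschitz in $\langle w,x_u\rangle$. By Gaussian integration by parts, the mean gradient at $w=0$ is $-\theta v_u$, where
$$\theta=\tfrac14\,\mathbb E[g\hat g]\;\mathbb E\tanh'\langle v_u,x_u\rangle\ge c.\tag{7}$$
At a general $w$, the mean gradient has norm at most $1$ and differs from $-\theta v_u$ by at most $C\|w\|$.

Since $|b|\le1$, the gradient noise is conditionally $C$-sub-Gaussian in every unit direction. Azuma's inequality and a $\frac12$-net of the sphere show that a sum of $k$ noise terms has norm at most $C\sqrt{kd}$, except with probability $e^{-d}$. Apply this to each initial segment of each worker's pass, and to all $n$ steps together.

It follows first that every local iterate has norm at most $C\gamma(m_{\max}+d)$. The final local iterates $w_{u,i}$ then satisfy
$$\Big\|\frac1{\gamma n}\sum_iw_{u,i}-\theta v_u\Big\|\le C\gamma(m_{\max}+d)+C\sqrt{d/n}\le\frac{\theta\varepsilon}{10}.$$
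Each worker sends $w_{u,i}/\gamma$ with precision $d^{-2}$ per coordinate. This vector is polynomially bounded on the event above, so clipping it gives a message of $O(d\log d)$ bits. Rounding adds $o(\varepsilon)$ to the error. After rescaling, $\overline w_u$ is within $\varepsilon/2$ of $v_u/\|v_u\|$, and hence within $\varepsilon$ of $v_u$. A union bound over polynomially many events completes the induction.

Finally,
$$\|h_u(\overline W;\cdot)-h_u(V;\cdot)\|_{L^2}\le\omega\sqrt\Delta\,\varepsilon+\varepsilon\le1/50.$$
We have $\mathbb Eg^2\ge\frac12$. Also $\mathbb E\tanh^2\langle v_u,x_u\rangle\ge\frac13$, since its value at $\|v_u\|=1$ is about $0.39$. Therefore
$$\mathbb E[y\,h_u(\overline W;x)]\ge\tfrac1{12}-\tfrac1{50}>0.06,\tag{8}$$
and every unit is learned. ∎

### Proof of Theorem 3

Choose $e_R(G)$ edges whose deletion leaves depth at most $R$, and call their heads *seeds*. In round 1 the workers broadcast $n_0=\lceil C_1\Delta\omega^2d\rceil$ examples of each seed, with $O(\log d)$ bits per coordinate. This costs $O(\Delta^2\omega^2d^2\log d)$ bits per seed. With high probability, rounding changes the averages below by $o(\varepsilon)$.

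Fix a seed $u$ and an $\varepsilon/2$-net of the unit sphere. Consider all assignments of net points to $u$ and its parents. The logarithm of their number is at most $(\Delta+1)d\log(6/\varepsilon)\le C\Delta\omega^2d$. By (8), one assignment has correlation above $0.06$ with the label.

Select the assignment of largest empirical correlation on the first half of the broadcast examples. For $C_1$ large, Hoeffding's inequality and a union bound show that its true correlation is at least $0.05$, except with probability $e^{-d}$. That correlation is $\frac12\mathbb E[g\hat g]$ times a factor of modulus at most one. By (6), the selected gate therefore satisfies $\mathbb E[g\hat g]\ge1/10$.

On the second half of the examples, average $\frac12y\hat g\,x_u$. By (7) and the same concentration bound as before, the result is within $C\sqrt{d/n_0}\le\theta\varepsilon/10$ of $\theta v_u$. Rescaling gives $\|\overline w_u-v_u\|\le\varepsilon$.

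All other units are trained by Algorithm 1, with levels computed after deleting the edges that enter seeds. The seeds then have level 1, and there are at most $R$ levels. The parents of every other unit are accurate before its epoch begins, so the induction in Theorem 1 applies. ∎

### Proof of Theorem 4

The two preceding proofs already allow unequal counts.

For the lower bound, put $m_0=c_0d/\Delta$. Start with each worker as its own group, and repeatedly merge two groups that each hold at most $m_0/2$ examples per unit. At the end, every group holds at most $m_0$ examples per unit, and there are at most $1+2n/m_0\le c_0d/\log d$ groups. A group can simulate its members with the same rounds and bits, so we may treat the groups as workers.

In Lemma 4, apply Lemma 2 to each group with its own number $M_i\le\delta d$ of relevant examples. Equal counts were used only in the sum leading to (5). That sum becomes
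$$\sum_i(3\log K+2M_i\rho)\le3(3A+2)c_0d+8\Delta n\rho\le\delta d/2 .$$
The rest of the proof of Theorem 2 is unchanged. ∎
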